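\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\underline{\boldsymbol{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fh}{\hat f^{(n)}}

\title{Zero-Rate Source Coding for Parametric and Non-Parametric Regression: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In goal-oriented communications, a receiver may have to learn from data that it sees only in compressed form. For regression with side information at the decoder, Wei, Dupraz, and Mary state that every positive rate suffices to reach the minimum generalization error, in both the parametric and the kernel case. Their proof combines universal Wyner-Ziv coding, a Gaussian test channel, and asymptotic analyses of the estimators. This article gives a short, self-contained proof that uses no coding theorem. The encoder rounds a vanishing fraction of its samples and discards the others. The code is explicit, deterministic, and independent of the source distribution. Its rate is zero, and it needs no smoothness assumption. The absence of an asymptotic trade-off between regression and reconstruction then follows by concatenating two messages.
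\end{abstract}

\section{Introduction}

\subsection{Context and problem}

When data are transmitted in order to train a predictor, the relevant measure of performance is the quality of that predictor. Two questions then arise. How many bits per sample does learning require, and does it compete for these bits with reconstruction?

We consider these questions for the regression model $X=f(Y)+N$, where $f$ is unknown and $N$ is Gaussian noise of variance $\sigma^2$. As in Wyner-Ziv coding~\cite{wz}, the encoder sees only the samples of $X$, and the decoder holds the samples of $Y$. No predictor has mean squared error below $\sigma^2$ on a fresh sample. The main result of Wei, Dupraz, and Mary~\cite[Theorems 1 and 2]{wdm} is that $\sigma^2$ is reached asymptotically at every rate $R>0$. Our objective is a simpler proof of this result.

\subsection{Related works}

Parameter estimation under rate constraints was studied in~\cite{zb,ab}. Raginsky~\cite{rag07} introduced the corresponding learning problem and bounded the excess loss through a conditional distortion-rate function. In~\cite{rag09}, he showed, for bounded losses and under an entropy condition, that rate zero suffices if the encoder sees both $X$ and $Y$. For an encoder that sees only $X$, he gave a bound in terms of an operational distortion-rate function. Predd, Kulkarni, and Poor~\cite{pkp} obtained consistent regression from randomized one-bit responses. Their agents may abstain, and they see both their own covariate and the query point.

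The closest works are~\cite{wdm} and its predecessors on linear and polynomial regression~\cite{wdm23,wmd24}. The proofs in~\cite{wdm,wmd24} use the universal binning scheme of Draper~\cite{draper}, and then analyze an estimator fed with the output of a Gaussian test channel.

The ingredients of our proof are classical. Coding only part of a block is the time-sharing device of information theory. Our parametric estimator is the ridge estimator of Hoerl and Kennard~\cite{hk}. For kernels we follow the $L^1$ approach of Devroye and Wagner~\cite{dw} and Devroye~\cite{dev}, who obtained consistency from uncompressed data without smoothness assumptions. We prove the facts we need about both estimators.

\subsection{Contributions}

Consistency requires many samples, but it does not require a positive fraction of them. The encoder can therefore send $o(n)$ samples with growing precision and still use $o(n)$ bits. This observation removes the random codebook, the binning, and the test channel. What remains is one matrix identity in the parametric case, and a law of large numbers with a fourth-moment bound in the kernel case.

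We obtain both theorems for all the sources, kernels, and bandwidths covered in~\cite{wdm}, and we include the endpoint $R=0$. The finite block-length bounds of~\cite[Section V]{wdm} are separate results and are not treated here.

Section~\ref{sec:prob} describes the regression models, and Section~\ref{sec:scheme} defines the coding problem. Section~\ref{sec:asym} states and proves the theorems, compares the proofs, and deduces the absence of a trade-off.

\section{Regression problem}\label{sec:prob}

\subsection{Notation}

Vectors are bold, and matrices are bold and underlined. The symbol $\|\cdot\|$ stands for the Euclidean norm or the associated operator norm, and $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$. Logarithms are in base $2$, and all functions are measurable. Limits are taken as $n\to\infty$ unless stated otherwise.

\subsection{Source definitions}

The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of a real pair $(X,Y)$ with
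\begin{equation}\label{eq:model}
X=f(Y)+N,
\end{equation}
where $N\sim\mathcal N(0,\sigma^2)$ is independent of $Y$. Neither terminal knows $f$, $\sigma^2$, or the law of $Y$.

\subsection{Parametric regression}

Here $f$ belongs to the class $\mathcal F$ of linear combinations of $k$ known functions $\vec\phi=[\phi_0,\dots,\phi_{k-1}]^T$:
\begin{equation}\label{eq:para}
f(y)=\vec\beta^T\vec\phi(y),\qquad \vec\beta\in\mathbb R^k .
\end{equation}
As in~\cite{wdm}, the matrix $\mat\Sigma=\E[\vec\phi(Y)\vec\phi(Y)^T]$ is assumed to exist, so that $\E[X^2]<\infty$. We allow $\mat\Sigma$ to be singular, and no bound on $\vec\beta$ is known.

\subsection{Non-parametric regression}

Here $\mathcal F$ consists of all functions. A kernel is any probability density $K$ on $\mathbb R$, which includes the smooth symmetric kernels of~\cite{wdm}. For a bandwidth $h>0$ and labels $\vec u=(u_1,\dots,u_m)$, put
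\begin{equation}\label{eq:T}
T_{\vec u}(y)=\frac1{mh}\sum_{i=1}^m u_i\,K\Big(\frac{y-Y_i}{h}\Big).
\end{equation}
The Nadaraya-Watson estimator is $T_{\vec u}/T_{\vec 1}$, where $\vec 1$ is the all-ones vector and $0/0=0$.

\section{Coding scheme for regression}\label{sec:scheme}

\subsection{Generalization error}

The receiver trains a predictor $\fh$ on $\vec Z=(\vec U,\vec Y)$, where $\vec Y=(Y_1,\dots,Y_n)$ and $\vec U$ is the decoder output. The predictor is tested on an independent copy $(\tilde X,\tilde Y)$ of $(X,Y)$, and its generalization error is
\[
G(\fh,\vec Z)=\E\big[(\tilde X-\fh(\tilde Y))^2\,\big|\,\vec Z\big].
\]
The test noise is centered and independent of $(\vec Z,\tilde Y)$, so
\begin{equation}\label{eq:excess}
\E\big[G(\fh,\vec Z)\big]=\sigma^2+\E[\Delta_n^2],\qquad \Delta_n=\fh(\tilde Y)-f(\tilde Y).
\end{equation}
Likewise, the minimum expected loss $L^\star(\mathcal F)=\inf_{g\in\mathcal F}\E[(X-g(Y))^2]$ equals $\sigma^2$.

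\subsection{Coding scheme}

We use the following definitions from~\cite{wdm}.

\begin{definition}\label{def:scheme}
A regression scheme consists, for each $n$, of an encoder $e_n:\mathbb R^n\to\{1,\dots,M_n\}$, a decoder $d_n:\mathbb R^n\times\{1,\dots,M_n\}\to\mathbb R^n$, and a learner $t_n:\mathbb R^n\times\mathbb R^n\to\mathcal F$. They produce $\vec U=d_n(\vec Y,e_n(X_1,\dots,X_n))$ and $\fh=t_n(\vec Y,\vec U)$. The scheme has rate $R$ if $\limsup n^{-1}\log M_n\le R$.
\end{definition}

\begin{definition}
The pair $(R,\delta)$ is achievable for a class of sources if one scheme of rate $R$ satisfies $\limsup\E[G(\fh,\vec Z)]\le L^\star(\mathcal F)+\delta$ for every source in the class.
\end{definition}

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Achievable rate-generalization error regions}

\begin{theorem}[Parametric regression]\label{thm:para}
For the sources~\eqref{eq:model}--\eqref{eq:para}, the pair $(R,0)$ is achievable for every $R\ge0$.
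\end{theorem}

\begin{theorem}[Kernel regression]\label{thm:kernel}
Fix a kernel $K$ and bandwidths $h_n$ with $h_n\to0$ and $nh_n\to\infty$. Consider the sources~\eqref{eq:model} for which
\begin{enumerate}[i.]
\item $Y$ has a density $p$ and lies almost surely in some bounded interval $\mathcal I$,
\item $f$ is bounded on $\mathcal I$.
\end{enumerate}
For every $R\ge0$, the pair $(R,0)$ is achievable with a Nadaraya-Watson learner of kernel $K$ and bandwidth $h_n$.
\end{theorem}

In~\cite[Theorem 2]{wdm}, $Y$ is bounded, $p$ is continuously differentiable and bounded away from zero, and $f$ is twice continuously differentiable. These hypotheses imply i and ii.

\subsection{Proof of Theorem~\ref{thm:para} and Theorem~\ref{thm:kernel}}\label{sec:proof}

Let $h=h_n$ in the kernel case and $h=1$ in the parametric case. Set
\[
b=\big\lceil\sqrt{nh}\,\big\rceil,\qquad m=\lceil n/b\rceil,\qquad
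q(x)=\operatorname{sign}(x)\min\Big\{b,\frac{\lfloor b|x|\rfloor}{b}\Big\}.
\]
Thus $q$ rounds toward zero to one of the $2b^2+1$ multiples of $1/b$ in $[-b,b]$. The encoder sends
\[
U_i=q(X_i),\qquad i=1,\dots,m.
\]
The decoder pads these values with zeros, which the learner ignores. In this subsection, the vectors $\vec U$, $\vec X$, and $\vec N$ have length $m$.

We have $b\to\infty$ and $mh\ge nh/b\to\infty$. For large $n$ we have $b\le n$, hence $m\le 2n/b$ and
\[
\frac{\log M_n}{n}=\frac mn\log(2b^2+1)\le\frac{2\log(2b^2+1)}{b}\to0 .
\]
The code therefore has rate zero. By~\eqref{eq:excess}, it remains to show that $\E[\Delta_n^2]\to0$.

\medskip
\subsubsection{Convergence of the generalization error in Theorem~\ref{thm:para}}

Let
\[
\mat H=[\vec\phi(Y_1),\dots,\vec\phi(Y_m)],\qquad \mat A=(\mat I+\mat H\,\mat H^T)^{-1}.
\]
If some $|U_i|$ equals $b$, the learner sets $\hat{\vec\beta}=\vec0$. Otherwise it uses the ridge estimate $\hat{\vec\beta}=\mat A\,\mat H\vec U$. The predictor is $\fh=\hat{\vec\beta}^T\vec\phi$.

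We may assume that $\mat\Sigma$ is positive definite. Indeed, $\vec\phi(Y)$ and $\hat{\vec\beta}$ lie almost surely in the range of $\mat\Sigma$, so we can project $\vec\beta$ onto this subspace and work in an orthonormal basis of it. By the strong law of large numbers, $\mat H\,\mat H^T/m\to\mat\Sigma$ almost surely. Hence $a=\|\mat A\|$ tends to $0$ almost surely. Since $a\le1$, also $\E[a]\to0$.

By Markov's inequality and $m\le b$, some $|U_i|$ equals $b$ with probability at most $m\E[X^2]/b^2\le\E[X^2]/b$. Otherwise $\vec U=\mat H^T\vec\beta+\vec N+\vec r$, where the rounding error satisfies $\|\vec r\|^2\le m/b^2\le1$. As $\mat A\,\mat H\,\mat H^T=\mat I-\mat A$, we then have
\[
\hat{\vec\beta}-\vec\beta=-\mat A\vec\beta+\mat A\,\mat H\vec N+\mat A\,\mat H\vec r .
\]
The matrix $(\mat A\,\mat H)(\mat A\,\mat H)^T=\mat A-\mat A^2$ has its eigenvalues in $[0,a]$. Therefore
\[
\|\mat A\vec\beta\|^2\le a\|\vec\beta\|^2,\qquad
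\E\big[\|\mat A\,\mat H\vec N\|^2\,\big|\,\vec Y\big]\le ak\sigma^2,\qquad
\|\mat A\,\mat H\vec r\|^2\le a\|\vec r\|^2 .
\]
Adding the contributions of the two cases gives
\[
\E\|\hat{\vec\beta}-\vec\beta\|^2\le\frac{\|\vec\beta\|^2\,\E[X^2]}{b}+3\big(\|\vec\beta\|^2+k\sigma^2+1\big)\E[a]\to0 .
\]
Since $\E[\Delta_n^2]\le\|\mat\Sigma\|\,\E\|\hat{\vec\beta}-\vec\beta\|^2$, Theorem~\ref{thm:para} follows.\qed

\medskip
\subsubsection{Convergence of the generalization error in Theorem~\ref{thm:kernel}}

The learner outputs $\fh=T_{\vec U}/T_{\vec 1}$. We show that $\Delta_n$ tends to $0$ in probability and has a bounded fourth moment.

We start with a law of large numbers. Let $(V_i,Y_i)$ be independent copies of a pair $(V,Y)$ with $\E[V^2]<\infty$, and let $g(y)=\E[V\mid Y=y]\,p(y)$. Then
\begin{equation}\label{eq:lln}
\E\int_{\mathcal I}|T_{\vec V}-g|\to0 .
\end{equation}
Indeed, replacing $K$ by another kernel $K'$ changes the left side by at most $\E|V|\,\|K-K'\|_1$, for every $n$. So we may assume that $K$ is bounded. The mean of $T_{\vec V}(y)$ is $\int K(t)g(y-ht)\,dt$, and the integral of its variance over $y$ is at most $\E[V^2]\,\|K^2\|_1/(mh)$. By the Cauchy-Schwarz inequality,
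\[
\E\int_{\mathcal I}|T_{\vec V}-g|\le\sqrt{\frac{|\mathcal I|\,\E[V^2]\,\|K^2\|_1}{mh}}+\int K(t)\,\|g(\cdot-ht)-g\|_1\,dt .
\]
The first term vanishes because $mh\to\infty$. The second vanishes by continuity of translation in $L^1$ and dominated convergence. This proves~\eqref{eq:lln}.

Let $B$ bound $|f|$ on $\mathcal I$, and put $C=\E[(B+|N|)^4]$. Since $|q(x)|\le|x|$ and $q(x)\to x$,
\begin{equation}\label{eq:labels}
\frac1m\sum_{i=1}^m\E|U_i-X_i|\to0,\qquad \E[U_i^4\mid\vec Y]\le C\quad(i\le m).
\end{equation}
These are the only properties of $\vec U$ that we use.

The average in~\eqref{eq:labels} bounds $\E\|T_{\vec U}-T_{\vec X}\|_1$. Applying~\eqref{eq:lln} with $V=X$ and $V=1$ thus gives $\E\int_{\mathcal I}|W|\to0$ for both $W=T_{\vec U}-fp$ and $W=T_{\vec 1}-p$. For $\varepsilon,L>0$, Markov's inequality yields
\[
\Prob\big[|W(\tilde Y)|>\varepsilon\big]\le\Prob\big[p(\tilde Y)>L\big]+\frac L\varepsilon\,\E\int_{\mathcal I}|W| .
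\]
Letting $n\to\infty$ and then $L\to\infty$, we find that $T_{\vec U}(\tilde Y)\to f(\tilde Y)p(\tilde Y)$ and $T_{\vec 1}(\tilde Y)\to p(\tilde Y)$ in probability. As $p(\tilde Y)>0$ almost surely, $\Delta_n\to0$ in probability.

Finally, $\fh(\tilde Y)=\sum_i w_iU_i$, where the weights are non-negative, have sum at most $1$, and depend only on $(\vec Y,\tilde Y)$. Jensen's inequality and~\eqref{eq:labels} give
\begin{equation}\label{eq:jensen}
\E\big[\fh(\tilde Y)^4\,\big|\,\vec Y,\tilde Y\big]\le\sum_i w_i\,\E[U_i^4\mid\vec Y]\le C .
\end{equation}
Hence $\E[\Delta_n^4]\le8(C+B^4)$, and for every $\varepsilon>0$,
\[
\E[\Delta_n^2]\le\varepsilon^2+\sqrt{8(C+B^4)\,\Prob[|\Delta_n|>\varepsilon]}\to\varepsilon^2 .
\]
This proves Theorem~\ref{thm:kernel}.\qed

\subsection{Comparison with existing works}

The proof in~\cite{wdm} has three parts, and each is replaced by a more elementary one.
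\begin{itemize}
\item Its coding part imports a universal scheme based on types and random binning, assumes that $\sigma^2$ is known, and models the decoded word as the output of a Gaussian test channel. Here the decoded word is an explicit function of the data, and the rate is obtained by counting.
\item Its parametric part needs the expectation of an inverse sample covariance matrix. This expectation can be infinite for every $n$, as shown in the Appendix. Here the inverse has norm at most $1$, and bounded convergence suffices.
\item Its kernel part uses Taylor expansions, the central limit theorem, and Slutsky's theorem. Here no expansion or limit law is needed, and~\eqref{eq:jensen} justifies the passage to expectations.
\end{itemize}
Discarding samples does slow the convergence. We do not recover the orders $n^{-1}$ and $n^{-4/5}$ discussed in~\cite{wdm}, which are not part of the two theorem statements.

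Definition~\ref{def:scheme} leaves the learner free. The learners chosen in~\cite{wdm} are ordinary least squares (OLS) and the Nadaraya-Watson estimator on all $n$ decoded pairs. Both theorems remain true if these learners are imposed. It suffices to let the decoder, which knows $\vec Y$, compute $\fh$ as above and output the fitted values
\[
U_i'=\fh(Y_i),\qquad i=1,\dots,n .
\]
In the parametric case, $\hat{\vec\beta}$ fits these values exactly. It also lies in the span of the $\vec\phi(Y_i)$, because $\mat A\,\mat H=\mat H(\mat I+\mat H^T\mat H)^{-1}$. So OLS returns $\hat{\vec\beta}$, with the usual choice of the minimum-norm solution when there are several.

In the kernel case, Jensen's inequality gives $\E[(U_i')^4\mid\vec Y]\le C$ as in~\eqref{eq:jensen}. For $i>m$, the point $Y_i$ is independent of $\fh$. Hence
\[
\frac1n\sum_{i=1}^n\E|U_i'-f(Y_i)|\le\frac mn\,(C^{1/4}+B)+\E|\Delta_n|\to0 .
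\]
This is~\eqref{eq:labels} with $(n,U_i',f(Y_i))$ in place of $(m,U_i,X_i)$. The same proof, with $V=f(Y)$ in place of $V=X$, therefore applies to the estimator on all $n$ pairs.

\subsection{Regression-reconstruction trade-off}

Suppose now that the receiver must also output a reconstruction $\hat X_1,\dots,\hat X_n$. Fix any class of sources with noise variance $\sigma^2$ covered by Theorem~\ref{thm:para} or by Theorem~\ref{thm:kernel}. Let $R_{WZ}(D)$ be the infimum of the rates of code sequences that satisfy
\[
\limsup\frac1n\sum_{i=1}^n\E[(X_i-\hat X_i)^2]\le D
\]
for each source in the class. Define $R(D,G)$ in the same way, with the further requirement $\limsup\E[G(\fh,\vec Z)]\le G$. We obtain the operational form of~\cite[Corollary 1]{wdm}.

\begin{corollary}[No asymptotic trade-off]
For all $D\ge0$ and $G\ge\sigma^2$, we have $R(D,G)=R_{WZ}(D)$.
\end{corollary}

\begin{proof}
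An extra requirement cannot lower the rate. Conversely, take any reconstruction code and append the message of Section~\ref{sec:proof}. This adds $o(n)$ bits, leaves the reconstruction unchanged, and provides a predictor whose expected generalization error tends to $\sigma^2$.
\end{proof}

\section{Conclusion}

Rounding a vanishing fraction of the samples achieves the minimum generalization error for both parametric and kernel regression. Because this costs zero rate, regression can be added to any reconstruction code, whatever its test channel. Gaussianity plays no role in the proof, which only uses that the noise is centered, independent of $Y$, and of finite fourth moment.

\appendix[Expected generalization error of OLS]

The expected error of OLS is governed by the lower tail of the sample covariance matrix; see Mourtada~\cite{mourtada}. The following example shows why our proof regularizes this matrix.

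Let $k=1$, let $Y$ be uniform on $[-1,1]$, and let $\phi_0(y)=e^{-1/|y|}$ with $\phi_0(0)=0$. Apply OLS to $n$ labels $f(Y_i)$ corrupted by independent centered noise of variance $s^2>0$. This covers both uncompressed data and the rescaled output of a Gaussian test channel. The expected generalization error is
\[
\sigma^2+s^2\,\E[\phi_0(Y)^2]\;\E\Big[\Big(\sum_{i=1}^n\phi_0(Y_i)^2\Big)^{-1}\Big].
\]
For $0<t<1$, all the $|Y_i|$ are at most $t$ with probability $t^n$. The last expectation is thus at least $t^ne^{2/t}/n$, and letting $t\to0$ shows that it is infinite for every $n$. The intermediate bound of order $1/n$ for OLS in~\cite[Section IV-B]{wdm} therefore needs a further assumption on the source. Theorem~\ref{thm:para} itself needs none.

\end{document}
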